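# Mimicking interactions with a shared diffusivity: universal approximation in two or more dimensions and an information bound on the line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dependencies between the components of a system may come from interactions or from a shared environment. We show that, when non-linear forces are unrestricted, the environment alone can approximate the effect of any interaction. Fix a stationary, ergodic, non-periodic diffusivity that is bounded above and away from zero, such as a two-state Markov process of arbitrarily small contrast. In dimension $d\ge2$, non-interacting overdamped particles in suitably designed static polynomial traps approximate any stationary system driven by this environment. The approximation holds in distribution, at any finite set of times, and jointly with the environment. Hence, no test based on finitely many noisy positions detects interactions more often than its worst-case false-alarm rate, even if the environment is recorded. With identical traps and an unobserved environment, the attainable processes are exactly those with an infinite exchangeable stationary extension. In one dimension, with an $M$-state Markov environment, a constraint survives at all switching rates: for a non-interacting particle, the information carried across a level crossing over an exponential lag is at most $\log M$. Linear interactions can exceed this bound by any amount.

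## I. Introduction

Molecules in a cell, neurons in a circuit and species in an ecosystem influence one another while responding to common external conditions. Both mechanisms produce statistical dependencies, and telling them apart is a long-standing problem [1, 2].

Nicoletti and Busiello formulated this problem for Langevin particles that share a fluctuating diffusion coefficient. For linear forces and slow switching, they found that the mutual information splits into an internal part and an environmental part $I_{\rm env}$. The latter is at most the entropy $H_{\rm jumps}$ of the environmental state [3]. For non-linear forces they found an additional interference term, and asked when a shared environment can generate effective couplings [4]. Later works considered active environments and correlated noise [5, 6], and shared environments are also known to produce higher-order dependencies [7]. These studies concern particular forces or separated time scales. They leave open which dependencies a shared diffusivity can produce at all.

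Here, we answer this question in dimension $d\ge2$, up to arbitrarily small error, for stationary ergodic diffusivities bounded above and away from zero. First, we show that a single particle in a suitable static trap can follow any prescribed function of the past of a non-constant diffusivity (Theorem 1). Then, we prove our main result (Theorem 2). If the diffusivity is not periodic, non-interacting particles can approximate the finite-dimensional distributions of any stationary driven system, including non-reciprocal and non-equilibrium ones. The environment is given in advance, and only the traps are designed. We also determine what is attainable with identical traps (Theorem 3). Finally, we show that one-dimensional particles in a finite-state Markov environment behave differently. They obey a sharp information inequality that holds without time-scale separation and that interactions can violate (Theorem 4).

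The closest impossibility result is that of Shah and Peters [8], who showed that conditional independence given a continuous variable cannot be tested. Their null hypothesis allows arbitrary conditional laws, whereas ours contains only Brownian particles in static potentials. Universal approximation has been studied for filters with fading memory [9], for thermodynamic networks [10, 11], and for an atom with delayed feedback [12]. In our setting the state space can be the plane, the input enters only through the noise amplitude, and the output is the position itself.

The construction draws on diffusion in narrow tubes [13], entropic forces [14], temperature ratchets [15] and Bennett's Brownian computers [16]. The step from Theorem 1 to Theorem 2 combines the idea of a Rokhlin tower with the density of adapted maps among causal couplings [17].

## II. Non-interacting particles in a shared environment

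The environment is a process $\omega=(D(t))_{t\in\mathbb R}$ with càdlàg paths, that is, right-continuous paths with left limits. Throughout, it is **stationary, ergodic and non-constant**, and
$$0<D_-\le D(t)\le D_+<\infty .$$
We write $\theta_t\omega=D(t+\cdot)$. The environment is *aperiodic* if its path is almost surely not periodic. Every non-constant function of an irreducible finite Markov chain is aperiodic. A Borel function of $\omega$ is *causal* if it depends only on $D|_{(-\infty,0]}$.

A *trap* is a smooth function $U:\mathbb R^d\to\mathbb R$ with $x\cdot\nabla U\ge c|x|^2-C$ for some $c,C>0$. Non-interacting particles obey
$$dX_\mu=-\nabla U_\mu(X_\mu)\,dt+\sqrt{2D(t)}\,dB_\mu,\qquad \mu=1,\dots,N,\tag{1}$$
where the Brownian motions $B_\mu$ are independent of each other and of $\omega$.

For each trap and each path $\omega$, there is exactly one law $P_U^\omega$ of a solution on the whole time axis with bounded second moments. Indeed, the unit-time kernels satisfy a Lyapunov inequality for $|x|^2$ and a minorization on balls, uniformly in $\omega$. By Harris' theorem [18], they all contract the same weighted total variation norm. The stationary state of Eq. (1) is obtained by drawing $\omega$ and then drawing the particles independently from the laws $P^\omega_{U_\mu}$.

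We compare this state with a general *driven system*. By this we mean a measurable family $Q^\omega$ of laws of càdlàg paths $Y=(Y_1,\dots,Y_N)$ in $(\mathbb R^d)^N$ with two properties:

- If $Y\sim Q^\omega$, then $Y(t+\cdot)\sim Q^{\theta_t\omega}$.
- The law of $Y|_{(-\infty,0]}$ depends only on $D|_{(-\infty,0]}$.

Eq. (1) with arbitrary smooth confining interactions added is a driven system. So is any stationary càdlàg process, with $Q^\omega$ independent of $\omega$.

We write $\Rightarrow$ for convergence in distribution. Since the law of $\omega$ is fixed, $(\omega,V_n)\Rightarrow(\omega,V)$ implies
$$\mathbb E\,g(\omega,V_n)\to\mathbb E\,g(\omega,V)\tag{2}$$
for every bounded $g$ that is measurable in its first argument and continuous in its second [17, Lemma 2.1].

## III. Networks of narrow channels

In a narrow channel of cross-section $e^{S}$ and energy $E$, a particle feels the force $DS'-E'$ [14]. A uniform diffusivity can therefore control the direction of motion. We need this fact on a network and for a general time-dependent $D$, so we prove the required version of the limit in Ref. [13].

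A *network* is a finite connected graph $G\subset\mathbb R^d$ whose edges are smooth arcs, straight near their ends and meeting only at vertices. It carries continuous functions $E$ and $S$ that are affine in the arc length $s$ on each edge. Set
$$\mathcal Lf=D(t)f''+bf',\qquad b=D(t)S'-E'.$$
A *test function* is continuous on $G$ and $C^2$ on each closed edge, and its outward derivatives sum to zero at each vertex. For a given $\omega$, a *network diffusion* is a continuous process $(Z_t)_{t\ge0}$ in $G$ that spends zero time at the vertices and makes $f(Z_t)-\int_0^t\mathcal Lf(Z_u)\,du$ a martingale for every test function $f$. Its initial law is arbitrary.

**Lemma 1.** *Let $d\ge2$. For every network there are traps $U_n$ with the following property for almost every $\omega$. Every subsequence of $P^\omega_{U_n}$ has a further subsequence whose finite-dimensional distributions, at positive times outside a null set, converge to those of a network diffusion.*

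*Proof.* Consider test functions that are smooth on the edges and that, near each vertex $v$, have the form
$$f=f(v)+a_es+\tfrac12\gamma s^2\ \text{ on the edge }e,\qquad \sum_ea_e=0,\tag{3}$$
where $s$ is the distance from $v$. Choose a countable family $\mathcal D$ of them that approximates every test function, with $f,f'$ converging uniformly and $f''$ converging boundedly off the vertices. For each vertex and each rational $\eta>0$, include in $\mathcal D$ a function with
$$a_e=0,\qquad\gamma=1,\qquad |f|,|f'|\le\eta,\qquad f''\ge-\eta.\tag{4}$$

Modify $E$ and $S$ within distance $\rho$ of the vertices, so that they are smooth on the edges and constant near each vertex. Keep their derivatives bounded uniformly in $\rho$, and call the resulting operator $\mathcal L^\rho$. In Steps 1 and 2, $\rho$ is fixed.

*Step 1: a thin domain.* Put $r=e^{S/(d-1)}$. Surround each edge by a tube of radius $\epsilon r(s)$, and join the tubes at $v$ by the set $v+\epsilon r(v)J_v$. Here $J_v$ is a fixed smooth connected domain which, outside a ball, consists of half-cylinders of unit radius around the edge directions. For small $\epsilon$ this gives a smooth domain $\Omega$. We regard $E$ as the function $E(s)$ on $\Omega$, and let $\Pi$ be a Borel nearest-point map onto $G$.

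For $f\in\mathcal D$, we construct a smooth $f_\epsilon$ on $\overline\Omega$, with zero normal derivative on $\partial\Omega$, such that
$$f_\epsilon=f\circ\Pi+O(\epsilon),\qquad |\nabla f_\epsilon|\le C_f,\qquad D\nabla^2f_\epsilon-\nabla E\cdot\nabla f_\epsilon=(\mathcal L^\rho f)\circ\Pi+O(\epsilon).\tag{5}$$
The constant $C_f$ is independent of $\rho$ once $\epsilon$ is small.

In a tube, a parallel normal frame gives coordinates $(s,y)$ with metric $(1-\Gamma(s)\cdot y)^2ds^2+|dy|^2$, where $\Gamma$ is the curvature vector. Let
$$f^0=f+\frac{r'f'}{2r}|y|^2,\qquad \Theta=|y|^2-\epsilon^2r^2 .$$
Direct differentiation gives
$$\nabla^2f^0=f''+S'f'+O(\epsilon),\qquad\nabla f^0\cdot\nabla\Theta=\frac{2r'f'}r\,\Theta+\epsilon^3\mathcal R,$$
where $\mathcal R$ is a smooth function of $(s,y/\epsilon,\epsilon)$ that vanishes near the vertices. Subtract $\epsilon^3\mathcal R\chi\Theta/|\nabla\Theta|^2$ from $f^0$, where the cutoff $\chi(|y|/\epsilon r)$ equals one near the wall and zero near the axis. The normal derivative now vanishes. The correction is $\epsilon^3$ times a smooth function of $(s,y/\epsilon,\epsilon)$, so its Laplacian is $O(\epsilon)$.

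In $J_v$ there are functions $u_1,u_2$ with zero normal derivative such that $\nabla^2u_1=0$ and $\nabla^2u_2=1$. On the arm $e$ they satisfy
$$u_1=a_es+\text{const}+O(e^{-cs}),\qquad u_2=\tfrac12s^2+\alpha s+\text{const}+O(e^{-cs}),$$
and the derivatives of the remainders also decay exponentially. To obtain them, multiply $a_es$ and $s^2/2+\alpha s$ by a cutoff in $s$ that vanishes near the junction. The residuals in the two equations have compact support. By the divergence theorem they have zero integral, the first because $\sum_e a_e=0$ and the second for a suitable $\alpha$. The Lax–Milgram theorem then gives corrections of finite Dirichlet energy, and separation of variables gives their behavior in the arms.

With $\hat\epsilon=\epsilon r(v)$, use $f(v)+(\hat\epsilon u_1+\gamma\hat\epsilon^2u_2)((x-v)/\hat\epsilon)$ near $v$. At a small fixed distance from $v$, this function differs from Eq. (3) by $O(\epsilon)$ in $C^2$. The tubes are straight cylinders there, so a cutoff in $s$ joins the two without changing the boundary condition. This proves Eq. (5).

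*Step 2: soft walls.* Fix $\epsilon$. Let $h$ be the signed distance to $\partial\Omega$, positive outside, and choose $\delta$ so that $h$ is smooth on $\{|h|\le3\delta\}$. Extend $E$ smoothly with support in $\{h<\delta\}$. Let $W=w(h)$, where $w$ is smooth, $w=0$ on $(-\infty,0]$, $w'>0$ on $(0,\delta)$, and $w=1$ on $[\delta,\infty)$. Take
$$U=E+\kappa W+U_\infty,$$
where $U_\infty$ is a radial trap, chosen below, that vanishes on a ball $\mathsf B$ containing $\{h\le3\delta\}$.

Extend $f_\epsilon$ as a constant along the normals, and cut it off in $\{\delta<h<2\delta\}$. The extension has a Lipschitz gradient and satisfies $\nabla W\cdot\nabla f_\epsilon=0$. Thus the generator applied to $f_\epsilon$ is bounded uniformly in $\kappa$.

We claim that the stationary mass outside $\Omega$ vanishes as $\kappa\to\infty$. With $\mathcal A=D\nabla^2-\nabla(E+U_\infty)\cdot\nabla$, stationarity gives
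$$\mathbb E[\mathcal A\phi]=\kappa\,\mathbb E[\nabla W\cdot\nabla\phi].\tag{6}$$
The choice $\phi=W$ shows that the mass of $\{\eta\le h\le\delta-\eta\}$ vanishes for every $\eta>0$.

Next take $\phi=\psi(h)$, with $\psi$ non-increasing and locally constant outside $(-2\delta,2\delta)$. We can arrange that $|\psi'|\le C$ and $\psi''\ge-C$ uniformly in $\eta$, while $\psi''\ge1/\eta$ on $[0,\eta]\cup[\delta-\eta,\delta]$. The right side of Eq. (6) is non-positive, so these two layers have mass $O(\eta)$ uniformly in $\kappa$. Hence the mass of the whole collar $\{0\le h\le\delta\}$ vanishes.

Finally, solve $\nabla^2\phi=-1$ in $\{h>\delta\}\cap\mathsf B$, with $\phi=1$ on $\{h=\delta\}$ and $\phi$ equal to a large constant on $\partial\mathsf B$. By Hopf's lemma, $\partial_h\phi>0$ on $\{h=\delta\}$ and the radial derivative of $\phi$ is positive on $\partial\mathsf B$. Extend $\phi$ smoothly through the collar, with $\partial_h\phi\ge0$ and with $\phi=0$ on $\Omega$. Extend it beyond $\mathsf B$ with bounded first and second derivatives and with radial derivative bounded away from zero.

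Now choose $U_\infty$ quadratic at infinity and steep enough that $\mathcal A\phi\le-D_-/2$ on $\{h>\delta\}$. The right side of Eq. (6) is non-negative. Therefore the mass of $\{h>\delta\}$ is at most a constant times that of the collar, which proves the claim.

*Step 3: the limit.* Take $\rho_n\to0$, then $\epsilon_n$ small, and then $\kappa_n$ large. By Steps 1 and 2, we can make all errors in Eq. (5) have stationary mean square at most $4^{-n}$ for the first $n$ members of $\mathcal D$. This includes the errors outside $\Omega$ and any excess over the gradient bound. We require the same of $\min(1,|X-\Pi X|)$. By Fubini's theorem, for almost every $\omega$ these errors tend to zero in conditional mean square, both for almost every $t$ and after integration over bounded time intervals.

Fix such an $\omega$. Itô's formula applies to functions with Lipschitz gradient because the noise is non-degenerate. It shows that the processes $f_{\epsilon_n}(X_t)$ have bounded drift and bounded rate of quadratic variation, up to vanishing errors. They are therefore tight in the space of continuous paths. Since $\mathcal D$ separates the points of $G$, every joint limit has the form $(f(Z_t))_{f\in\mathcal D}$ for a continuous process $Z$ in $G$. The finite-dimensional distributions of $X$ converge to those of $Z$ outside a null set of times.

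For the function in Eq. (4), $\mathcal L^\rho f\ge D_--C\eta$ near $v$ and $\mathcal L^\rho f\ge-C\eta$ elsewhere. Thus, in a bounded time interval, the expected time spent in a neighborhood of $v$ is asymptotically $O(\eta)$. It follows that $Z$ spends zero time at the vertices. The integrals of $\mathcal L^{\rho_n}f$ then converge to those of $\mathcal Lf$, and the martingale identities pass to the limit. They extend from $\mathcal D$ to all test functions by bounded convergence. ∎

## IV. Tracking the environmental past with a single particle

**Theorem 1.** *Let $d\ge2$, and let the environment be as in Section II. For every causal function $\Psi$ with values in $\mathbb R^d$, there is a sequence of polynomial traps whose stationary states satisfy*
$$X(t)\to\Psi(\theta_t\omega)\quad\text{in probability, for every }t .$$
*More generally, let $\Psi_1,\dots,\Psi_m$ be causal, with $m$ a power of two, and fix times $t_1,\dots,t_k$. There is a sequence of polynomial traps for which the conditional law of $(X(t_j))_{j\le k}$ given $\omega$ converges weakly, in probability, to*
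$$\frac1m\sum_{i=1}^m\delta_{(\Psi_i(\theta_{t_j}\omega))_{j\le k}} .\tag{7}$$

The first statement is the case $m=k=1$, combined with stationarity. In the construction, the particle descends a binary tree at a fixed pace. Each fork acts as a noisy thermometer, so the current branch records the recent diffusivity. Each branch is coiled up near the desired output. At the bottom of the tree, a heat engine driven by the environment lifts the particle back to the root.

### A. Design of the network

Work in dimensionless units and put $q(D)=D/(1+D)$. Consider the averages
$$A_j(\omega)=\frac1\Delta\int_{-j\Delta}^{-(j-1)\Delta}q(D(u))\,du,\qquad j=1,\dots,J .$$
As $\Delta\to0$ dyadically and $J\Delta\to\infty$, they generate the $\sigma$-algebra of the past up to null sets. By martingale convergence, we may therefore assume that $\Psi_i=\psi_i(A_1,\dots,A_J)$ with $\psi_i$ bounded and Lipschitz. By stationarity, we may assume that all $t_j\ge0$.

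Choose times $L\ll R\ll H$ with $L\ge J\Delta$ and $L\ge\max_jt_j$. Let $\tau$ be small, with $\Delta/\tau$ and $R/\tau$ integers, and let $K$ be large. We will send $K\to\infty$ first and $\tau\to0$ afterwards, along sequences.

Take a complete binary tree of depth $R/\tau$, oriented away from the root. Each branch consists of two edges, a *gate* followed by a *timer*. Join every leaf to a common vertex $o$ by an *exit* edge. Join $o$ to the root by a return path of four edges: a *cold stroke*, a *latch*, a *hot stroke* and a second latch. This graph is planar.

A timer $e$ is identified by the binary word that leads to it. The first $\log_2m$ bits specify a label $i$. Let $\hat A_j$ be the fraction of ones in the $j$-th most recent block of $\Delta/\tau$ bits, and set
$$z_e=\psi_i(\hat A_1,\dots,\hat A_J).$$
If the word is too short to contain the label and these blocks, set $z_e=0$.

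Draw the graph in $\mathbb R^d$. Since $d\ge2$, a diffeomorphism can move the midpoints of the timers to distinct points within distance $\tau/2$ of their targets $z_e$. Straighten the edges near the vertices, and lengthen them by local meanders. We obtain an embedding in which all edges other than timers have a common length $\ell$, independent of $K$. Each timer has length $K\tau$ and lies within distance $\tau$ of $z_e$, except for two end pieces whose lengths do not depend on $K$.

Choose $c_-<c_+$ such that both $D(0)<c_-$ and $D(0)>c_+$ have positive probability. Set $E=S=0$ at the root and prescribe the following slopes.

| Edge | $S'$ | $E'$ | Drift $b$ |
|---|---|---|---|
| timer, latch, gate 0 | $0$ | $-K$ | $K$ |
| gate 1 | $K$ | $0$ | $KD$ |
| cold stroke | $-(\Sigma+S(o))/\ell$ | $c_-S'$ | $(c_--D)(\Sigma+S(o))/\ell$ |
| hot stroke | $\Sigma/\ell$ | $c_+S'$ | $(D-c_+)\Sigma/\ell$ |

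In the first $\log_2m$ levels, both gates are given the slopes of gate 1. At $o$, set $S(o)=\max_{\rm leaves}S$ and $E(o)=\min_{\rm leaves}E-K\ell$, so that $b\ge K$ on every exit edge.

Along the return path, $S$ comes back to zero automatically. So does $E$ if
$$\Sigma=\frac{c_-S(o)-E(o)+2K\ell}{c_+-c_-}\ \ge\ \frac{2K\ell}{c_+-c_-}.$$
With this choice, $E$ and $S$ are single-valued and define a network.

### B. Motion around the cycle

Fix $\omega$ and a network diffusion $Z$. Below, $o(1)$ refers to $K\to\infty$ and is uniform in the choice of $Z$. Statements about paths hold on $[0,2H]$ with probability $1-o(1)$. The constants $c,c'>0$ do not depend on $K$.

Define a progress coordinate $\zeta$ through its slope $\vartheta$ along the oriented edges. This slope is $2^{-j}$ at level $j$ of the tree, $2^{-R/\tau}$ on the exits, and $1$ on the return path. Incoming and outgoing slopes balance at every vertex, and $\zeta$ is well defined modulo its increment around the cycle. Every smooth periodic function of $\zeta$ with that period is therefore a test function. Consequently, the continuous lift of $\zeta(Z_t)$ to the real line satisfies
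$$d\zeta=\vartheta b\,dt+d\mathcal M,\qquad d\langle\mathcal M\rangle\le2D_+\,dt,\tag{8}$$
with $\mathcal M$ a continuous martingale. Representing $\mathcal M$ as a time-changed Brownian motion shows that
$$\xi:=\sup_{0\le u\le t\le2H}\Big(|\mathcal M_t-\mathcal M_u|-\sqrt K\,(t-u)\Big)=o(1).$$
On every time interval $[u,t]$ during which $b\ge cK$, we thus have
$$\zeta_t-\zeta_u\ge c'K(t-u)-\xi.\tag{9}$$

The bound $b\ge cK$ always holds outside the two strokes. There, by Eq. (9), $\zeta$ never retreats by more than $\xi$. Gates, exits and the end pieces of timers are crossed in time $o(1)$. Inside a timer $b=K$, so Eq. (8) gives a crossing time $\tau+o(1)$. All but $o(1)$ of this time is spent within distance $\tau$ of $z_e$.

A *run* starts when $\zeta$ first reaches the next lift of the root, and ends when it first reaches the following lift of $o$. The starting times $\sigma_1<\sigma_2<\cdots$ are stopping times, and each run lasts $R+o(1)$. A particle that is initially in the tree or on an exit reaches $o$ by time $R+o(1)$.

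Let $\mathcal G$ be the event that $D<c_-$ at some time in $(0,L)$ and $D>c_+$ at a later time in $(0,L)$. By ergodicity, $\mathbb P(\mathcal G)\to1$ as $L\to\infty$. Suppose that $\theta_t\omega\in\mathcal G$ and that the particle is waiting for a run at time $t$.

By right-continuity, there is a time interval on which the cold stroke has drift at least $cK$. By Eq. (9), the particle reaches the middle of the first latch by the end of this interval, and it never again falls more than $\xi$ below it. On a later interval the hot stroke has drift at least $cK$, and the particle reaches the root. Hence a run starts before $t+L$.

Call $t$ *good* if $\sigma_n+2L\le t\le\sigma_n+R-2L$ for some $n$. Each run contains a set of measure $4L+o(1)$ of times that are not good. A waiting time $t$ with $\theta_t\omega\in\mathcal G$ lies within $L$ of the next start. Since there are $O(H/R)$ runs, the expected fraction of times in $[0,H]$ that are not good is at most
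$$C\Big(\frac RH+\frac LR\Big)+\frac1H\int_0^H\mathbf 1\{\theta_t\omega\notin\mathcal G\}\,dt+o(1),\tag{10}$$
where $C$ is an absolute constant.

### C. Forks as thermometers

Let $\sigma$ be the first arrival time at a fork during a run. Stop the process when it reaches distance $\ell/2$ from the fork, or at time $\sigma+\tau$ if that comes first. Conditionally on the past at $\sigma$, let $p_0$ and $p_1$ be the probabilities of stopping at the midpoints of gates 0 and 1. The argument for Eq. (9) applies conditionally, so $p_0+p_1=1-o(1)$. Once a midpoint is reached, the particle does not return to the fork.

Consider a fork beyond the label levels. For a constant $D_*$, define
$$f=\begin{cases}0&\text{on the incoming edge},\\ (1-e^{-Ks})/D_*&\text{on gate 1},\\ -(1-e^{-Ks/D_*})&\text{on gate 0}.\end{cases}$$
The outward derivatives sum to zero. Moreover, $\mathcal Lf=0$ except on gate 0, where
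$$\mathcal Lf=(K/D_*)^2\,(D(t)-D_*)\,e^{-Ks/D_*}.$$
Let $\underline D$ and $\overline D$ be the infimum and supremum of $D$ on $[\sigma,\sigma+\tau]$. The stopped process $f(Z_t)$ is a submartingale for $D_*=\underline D$ and a supermartingale for $D_*=\overline D$. It starts at zero, and its final mean is $p_1/D_*-p_0+o(1)$. Therefore
$$q(\underline D)-o(1)\le p_1\le q(\overline D)+o(1).\tag{11}$$
At a label fork, use instead the martingale given by $\pm(1-e^{-Ks})$ on the two gates. It yields $p_1=1/2+o(1)$. The label of each run is thus uniform up to $o(1)$, conditionally on the past at its start.

There are $O(H/\tau)$ fork passages in $[0,2H]$. Subtract from each recorded bit its conditional mean, and multiply by $\tau$. By Doob's inequality, the largest partial sum of these terms has mean square $O(H\tau)$.

Within a run, successive forks are $\tau+o(1)$ apart in time. By Eq. (11), the sums of the conditional means, multiplied by $\tau$, are asymptotically squeezed between lower and upper Riemann sums of $q(D(\cdot))$. This function is càdlàg and hence Riemann integrable. As $K\to\infty$ and then $\tau\to0$, the recorded fractions $\hat A_j$ therefore converge in probability to the corresponding averages $A_j$, uniformly over the runs.

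### D. Convergence of the stationary state

Let $t$ be good for the run starting at $\sigma_n$, and let $i$ be the label of that run. Apart from a set of times $t$ of vanishing measure, the particle is at each time $t+t_j$ within distance $\tau$ of the target of its timer. By the preceding subsection, this target approaches $\Psi_i(\theta_{t+t_j}\omega)$. Whether $t$ is good for this run is determined at time $\sigma_n$, so on that event the label is asymptotically uniform.

Now take the traps $U_n$ of Lemma 1. Let $\varepsilon_n(\omega)\le2$ be the bounded-Lipschitz distance between the conditional law of $(X(t_j))_j$ and Eq. (7). The corresponding distance at the times $t+t_j$ is $\varepsilon_n(\theta_t\omega)$. By Lemma 1 and the argument just given, for almost every $\omega$ the quantity
$$\limsup_{\tau\to0}\ \limsup_{K\to\infty}\ \limsup_{n\to\infty}\ \frac1H\int_0^H\varepsilon_n(\theta_t\omega)\,dt$$
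is at most twice the limit of Eq. (10). Stationarity and Fatou's lemma give
$$\limsup_{\tau\to0}\ \limsup_{K\to\infty}\ \limsup_{n\to\infty}\ \mathbb E\,\varepsilon_n\le2C\Big(\frac RH+\frac LR\Big)+2\,\mathbb P(\mathcal G^c).$$
The right side can be made arbitrarily small. This proves the theorem for smooth traps.

To make a trap $U$ polynomial, choose a polynomial whose gradient is within $1/j$ of $\nabla U$ on $\{|x|\le2j\}$, and add a sufficiently high even power of $|x|/j$. The resulting gradients converge locally uniformly to $\nabla U$ and satisfy the confinement inequality with common constants. By tightness and the uniqueness in Section II, the conditional laws converge to $P_U^\omega$ for every $\omega$. ∎

## V. Mimicking interacting systems

We can now state the main result. Write $X=(X_1,\dots,X_N)$.

**Theorem 2.** *Let $d\ge2$, and let the environment of Section II be aperiodic. Let $Y$ be any driven system. Let $t_1,\dots,t_k\ge0$ be observation times, either deterministic or random and independent of the system and its environment. There are sequences of polynomial traps $U_1,\dots,U_N$ for which the stationary states of the non-interacting dynamics (1) satisfy*
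$$\big(\omega,X(t_1),\dots,X(t_k)\big)\Rightarrow\big(\omega,Y(t_1),\dots,Y(t_k)\big).\tag{12}$$
*For a non-constant periodic environment, the conclusion holds for one deterministic time. It fails for some driven system and some pair of times whenever $N\ge2$.*

### A. Extracting common randomness from the environment

By Theorem 1, applied to each particle, it suffices to approximate $Y(t)$ in the sense of Eq. (12) by $\Psi(\theta_t\omega)$, where $\Psi$ is causal with values in $(\mathbb R^d)^N$. We first find rare times that every particle can recognize. At each such time, the fine details of the environmental past supply a common random seed.

*Markers.* The event that $D|_{(-\infty,t)}$ is periodic decreases with $t$, and its probability does not depend on $t$. If it holds for every $t$, the whole path is periodic. Hence, almost surely, no such restriction is periodic.

Compare pasts with the distance
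$$\mathsf d(\omega,\omega')=\int_0^\infty e^{-u}|D(-u)-D'(-u)|\,du,$$
and pick a non-periodic past $\omega^*$ in the support of the law. Given $\Lambda\ge2$, continuity in $s$ allows us to choose $\eta>0$ with
$$(1+e^\Lambda)\,\eta<\min_{1\le s\le\Lambda}\mathsf d(\theta_{-s}\omega^*,\omega^*).$$
The shift $\theta_{-s}$ expands $\mathsf d$ by at most $e^s$. By the triangle inequality, the closed set $\{t:\mathsf d(\theta_t\omega,\omega^*)\le\eta\}$ contains no two points whose distance lies in $[1,\Lambda]$. It therefore consists of clusters of diameter less than one, separated by more than $\Lambda$.

Call the first point of each cluster a *marker*. Markers can be recognized from the past, and by ergodicity they extend indefinitely in both directions. By stationarity, an interval of length $L$ contains a marker with probability at most $L/\Lambda$.

*The seed.* Let $-a(\omega)\le0$ be the last marker up to time zero, and put $\omega^\circ=\theta_{-a}\omega$. The past of $\omega^\circ$ has a non-atomic law. Indeed, an atom would recur at two different markers, which would make that past periodic. There is thus a causal function $u$ such that $u(\omega^\circ)$ is uniform on $[0,1]$.

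Let $V_n$ be the fractional part of $n\,u(\omega^\circ)$. For bounded measurable $\phi$ and integer $j\neq0$, the Riemann–Lebesgue lemma gives $\mathbb E[\phi(\omega)e^{2\pi \mathrm{i}jV_n}]\to0$. Hence
$$(\omega,V_n)\Rightarrow(\omega,V),\tag{13}$$
where $V$ is uniform and independent of $\omega$.

*The output.* Fix a time step $\delta$. Sample $Y(0),Y(\delta),\dots$ successively from their conditional laws under $Q^\omega$, using disjoint sets of digits of $V$. This gives Borel maps $F_j$ such that $(F_j(V,\omega))_{j\ge0}$ has the law of $(Y(j\delta))_{j\ge0}$ under $Q^\omega$. By the definition of a driven system, $F_j$ can be chosen to depend on $\omega$ only up to time $j\delta$.

Let $\tilde F_j$ be obtained by truncating $F_j$ and mollifying it in its first argument. Then
$$\Psi(\omega)=\tilde F_{\lfloor a/\delta\rfloor}(V_n,\omega^\circ)$$
is causal. If there is no marker in $(0,\max_jt_j]$, we have
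$$\Psi(\theta_{t_j}\omega)=\tilde F_{\lfloor(a+t_j)/\delta\rfloor}(V_n,\omega^\circ),\qquad j=1,\dots,k .$$

First let $n\to\infty$, using Eqs. (2) and (13), and then remove the mollification and truncation. Given $\omega$, the limiting vector has the law of $(Y(t_j'))_j$ under $Q^\omega$, where
$$t'_j=\delta\lfloor(a+t_j)/\delta\rfloor-a\in(t_j-\delta,t_j].$$
Next let $\delta\to0$. A stationary càdlàg process almost surely has no jump at a given time, so $Y(t_j')\to Y(t_j)$. Finally, the probability of a marker in the observation window vanishes as $\Lambda\to\infty$.

The construction does not depend on the observation times, and each limit holds for every choice of them. Bounded convergence therefore covers independent random times as well. This proves Eq. (12).

*Periodic environments.* An ergodic periodic environment has a deterministic period $P$ and a uniformly distributed phase. Its past has a non-atomic law, so the argument above with $a=0$ and the single map $F_0$ proves the one-time statement.

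On the other hand, the particles are conditionally independent and $\theta_P\omega=\omega$. Thus $(X_1(0),X_2(0))$ and $(X_1(0),X_2(P))$ have the same law for all traps. This equality survives in the limit, and it is false if $Y_1=Y_2$ is an Ornstein–Uhlenbeck process. ∎

### B. Consequences for disentangling

**Corollary.** *Let $d\ge2$ and $N\ge2$, and fix an environment as in Section II.*

*(a) The equal-time mutual information $I_{\rm env}$ between two non-interacting particles is unbounded over polynomial traps.*

*(b) Suppose that the environment is aperiodic. Let the positions be recorded at finitely many given times, with independent Gaussian errors of any fixed positive variance. Consider a test that may use these data and the entire path $\omega$. If it reports interactions with probability at most $\alpha$ for all non-interacting polynomial traps, then it does so with probability at most $\alpha$ for every driven system.*

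*Proof.* For (a), apply the one-time statement of Theorem 2 to a target with $Y_1(0)=Y_2(0)$ non-atomic. Its mutual information is infinite, and mutual information is lower semicontinuous under weak convergence.

For (b), average the test over the measurement errors. The result is bounded, measurable in $\omega$ and continuous in the true positions. Now apply Eqs. (2) and (12). ∎

In particular, the slow-switching bound $I_{\rm env}\le H_{\rm jumps}$ has no trap-independent analogue at fixed rates in $d\ge2$. This is so even for two states of arbitrarily small contrast. Part (b) covers tests based on mutual information, transfer entropy or any other statistic of the recorded data.

### C. Identical particles

A standard way to isolate environmental effects is to observe identical copies of a system [1, 2]. This imposes one restriction, which we now identify. An infinite family is *exchangeable* if its law is invariant under finite permutations.

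**Theorem 3.** *Let $d\ge2$, and let the environment of Section II be aperiodic. For a stationary càdlàg process $(Y_1,\dots,Y_N)$, the following are equivalent.*

*(i) At every finite set of times, its law is a weak limit of stationary laws of Eq. (1) with a common polynomial trap $U_1=\dots=U_N$.*

*(ii) It extends to a jointly stationary, exchangeable infinite family $(Y_\mu)_{\mu\ge1}$.*

*Proof.* Assume (ii), and let $m\ge N$ be a power of two. The proof of Theorem 2 approximates $(Y_1,\dots,Y_m)$ at the given times by causal functions $\Psi_1,\dots,\Psi_m$. Place all $N$ particles in the trap that Theorem 1 provides for these functions. In the limit, they choose independent uniform labels in Eq. (7). The labels are distinct with probability at least $1-N^2/m$, as in the sampling argument of Ref. [19]. By exchangeability, distinct labels approximate the desired law. Letting $m\to\infty$ gives (i).

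Assume (i), and place infinitely many particles in each approximating trap. These families are stationary and exchangeable. Index them by the finite set of times and the accuracy of the approximation. The law of each single position converges to that of $Y_1(0)$, so by tightness all finite-dimensional distributions converge along a subnet. The limits are consistent, stationary and exchangeable, and they extend the given process. Each component has the finite-dimensional distributions of $Y_1$, and hence has a càdlàg modification. ∎

Thus the only limiting constraints on identical particles are those implied by stationarity and infinite exchangeability. An example is $\mathrm{Cov}(f(X_1),f(X_2))\ge0$ for bounded continuous $f$.

## VI. Mutual information across a level crossing

The construction above needs forks and cycles, which a line does not have. On a line, a particle can pass from one side of a point to the other only by visiting that point. This fact underlies a test of Markovianity for reaction coordinates [20]. Here it yields a counterpart of $I_{\rm env}\le H_{\rm jumps}$ that is valid at every switching rate.

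Let the environment be a Markov chain $i(t)$ with $M$ states, and let $X_1$ be real-valued with continuous paths. We say that particle 1 *feels no other particle* if $(X_1,i)$ is a time-homogeneous strong Markov process with respect to the filtration $\mathcal F_t$ of the whole system. This includes any well-posed dynamics
$$dX_1=F_{i(t)}(X_1)\,dt+\sqrt{2D_{i(t)}(X_1)}\,dB_1 .$$
Fix a level $a$ and an independent exponential lag $T$ of rate $\lambda$. Assume that the event $\mathcal C=\{X_1(0)<a<X_1(T)\}$ has positive probability, and define
$$I_{\rm cross}=I\big(\mathcal F_0\,;\,(X_1(T+s))_{s\ge0}\ \big|\ \mathcal C\big).$$

**Theorem 4.** *If the one-dimensional particle 1 feels no other particle, then for every $a$ and $\lambda$*
$$I_{\rm cross}\le\log M.\tag{14}$$
*The constant cannot be lowered. Conversely, for every stationary $M$-state positive diffusivity, a one-way linear interaction makes $I_{\rm cross}$ arbitrarily large for suitable values of the coupling and of $\lambda$.*

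*Proof.* Let $\sigma$ be the first time after zero at which $X_1=a$. On $\mathcal C$ we have $\sigma<T$. Let $\phi$ be a bounded function of the path of $X_1$ after $T$. On $\{X_1(0)<a,\ \sigma<\infty\}$, the strong Markov property and the lack of memory of $T$ give
$$\mathbb E[\phi\,\mathbf 1_{\mathcal C}\mid\mathcal F_\sigma]=e^{-\lambda\sigma}\,\mathbb E_{a,i(\sigma)}\big[\phi\,\mathbf 1\{X_1(T)>a\}\big].$$
Given $\mathcal C$ and $i(\sigma)$, the path after $T$ is therefore independent of $\mathcal F_0$. The data-processing inequality bounds $I_{\rm cross}$ by the entropy of $i(\sigma)$ given $\mathcal C$. This proves Eq. (14).

For sharpness, take two harmonic traps, $a=0$, and $M$ equally likely diffusivities $D_1<\dots<D_M$. As the switching rates vanish, the law of $(X_2(0),X_1(T))$ given $\mathcal C$ becomes an equal mixture of one distribution rescaled by the factors $\sqrt{D_i}$. As the ratios $D_{i+1}/D_i$ diverge, each of $|X_2(0)|$ and $|X_1(T)|$ identifies $i$ with probability tending to one. Their mutual information then tends to $\log M$.

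For the violation, take $a=0$ and the linear model of Ref. [3] with a one-way coupling,
$$dX_1=(-X_1+gX_2)\,dt+\sqrt{2D}\,dB_1,\qquad dX_2=-X_2\,dt+\sqrt{2D}\,dB_2 .$$
As $g\to\infty$, $X_1/g$ converges to the stationary solution of $\dot z=-z+X_2$. Put $v=\dot z(0)$, which is a function of the state at time zero. The density $p$ of $(z(0),v)$ is a mixture of Gaussian densities whose covariances are bounded and uniformly non-degenerate.

Now let $\lambda\to\infty$. The $j$-th moment of $\sup_{0\le t\le T+1/\lambda}|\dot z(t)-v|$ is $O(\lambda^{-j/2})$ for every $j$. This supremum is therefore at most $\lambda^{-1/3}$ outside an event of probability $o(1/\lambda)$. It follows that, up to probability $o(1/\lambda)$, the crossing event for $z$ equals $\{-vT<z(0)<0\}$. The probability of the latter is asymptotic to $\lambda^{-1}\int_0^\infty v\,p(0,v)\,dv$.

Conditionally on the crossing, we thus obtain
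$$\big(v,\ \lambda[z(T+1/\lambda)-z(T)]\big)\Rightarrow(V,V),$$
where $V$ has density proportional to $v\,p(0,v)$ on $v>0$. The limit has infinite mutual information. By lower semicontinuity, $I_{\rm cross}$ exceeds any given bound if first $\lambda$ and then $g$ are chosen large. ∎

The violation uses only the positions at the three times $0$, $T$ and $T+1/\lambda$. By lower semicontinuity, their law is not a weak limit of laws that obey Eq. (14). Theorem 2 is therefore false for $d=1$.

## VII. Conclusions

We have shown that, in two or more dimensions, a fixed aperiodic diffusivity satisfying the assumptions of Section II lets non-interacting particles approximate any stationary driven system at any finite set of times. Disentangling interactions from such an environment with finite noisy data therefore requires assumptions on the forces. Assuming that the particles are identical helps only through exchangeability. Assuming one-dimensional motion and a finite-state Markov environment gives a usable witness of interactions, Eq. (14).

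The approximation is not an exact equality of distributions. The traps are intricate and depend on the target, and we have no useful bound on their degree or depth. The proof also requires $D$ to be bounded above and away from zero, which excludes the squared Ornstein–Uhlenbeck diffusivity of Ref. [4].

Two questions remain open. The first is how the attainable accuracy depends on the complexity of the traps and on the heat they dissipate. The second is which equal-time distributions one-dimensional particles can reach in a given two-state environment.
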